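\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Om}{\Omega}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcG}{\mathcal G}
\newcommand{\e}{\varepsilon}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Bang-bang damping of weakly degenerate waves: a relaxation gap with a small forbidden set, and a generic lower bound}
\author{Claude}
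\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether bang-bang dampings can match general ones, in the operator norm of the semigroup, for weakly degenerate and classical wave equations in dimension $N\ge2$. Suppose that the domain has two facing flat vertical walls, that the mean damping is at most the lowest eigenfrequency, and that the volume fraction is small. We construct an open set of arbitrarily small measure with the following property. If extra damping is forbidden on it, no bang-bang damping improves on the background decay rate, whereas an intermediate damping of the same mass nearly attains the rate of uniform damping. We also prove a lower bound on every bounded $C^2$ domain, with no forbidden set. For a Baire generic damping $V$ and short times, the operator distance between the semigroups of $V$ and of any admissible $W$ is at least a multiple of $\|W-V\|_{L^1}$. Both results come from a Besicovitch-type compression of rays.

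\medskip
\noindent\textbf{Keywords:} Degenerate wave equation; Optimal damping; Bang-bang property; Relaxation gap; Besicovitch set

\medskip
\noindent\textbf{AMS subject classifications (2020):} 35L80, 49J30, 49J45, 49Q10, 93D23.
\end{abstract}

\section{Introduction}

This paper concerns the choice of the damping $V\ge0$ in
\begin{equation}\label{wave}
\begin{cases}
\partial_{tt}\varphi-\Div(A\nabla\varphi)+V(x)\partial_t\varphi=0,&\text{in }\Om\times(0,+\infty),\\
\varphi=0,&\text{on }\partial\Om\times(0,+\infty),
\end{cases}
\end{equation}
where
\[
A=\operatorname{diag}(1,\dots,1,w),\qquad w=x_N^\alpha,\qquad 0\le\alpha<1,\qquad N\ge2.
\]
The domain $\Om\subset\{x_N>0\}$ is bounded and of class $C^2$, and its boundary may meet the degenerate hyperplane $\{x_N=0\}$. We write $S_V(t)$ for the semigroup of \eqref{wave} on the energy space, and $\lambda_1>0$ for the first Dirichlet eigenvalue of $-\Div(A\nabla\,\cdot)$. For $0\le H<\beta<K$, the admissible class is
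\[
\mcS=\mcS(H,K;\beta)=\Big\{V\in L^\infty(\Om)\colon H\le V\le K,\ \int_\Om V\df x=\beta|\Om|\Big\}.
\]
An element of $\mcS$ is \emph{bang-bang} if it takes only the values $H$ and $K$. It then equals $K$ on the volume fraction $(\beta-H)/(K-H)$ of $\Om$.

Gu, Yang, Sun and Zhou \cite{GYSZ} consider two design problems on $\mcS$, with $H>0$. One is to minimize $\|S_V(T)\|$. The other is to maximize, for a fixed $C_0>1$, the rate
\[
\omega(V)=\sup\big\{\omega\ge0\colon \|S_V(t)\|\le C_0e^{-\omega t}\text{ for all }t\ge0\big\}.
\]
They obtain optimizers from the fact that weak-star convergence of dampings implies strong convergence of semigroups \cite[Corollary 3.5]{GYSZ}. Under an attainability assumption they state a bang-bang principle for the first problem \cite[Theorem 4.9 and Remark 4.10]{GYSZ}, and they ask whether it persists for an infinite horizon.

Exact bang-bang optimizers often fail to exist in design problems for waves; see \cite{HH,MPP,PTZ1}. What one expects to survive is an approximate principle: bang-bang designs come arbitrarily close to the optimal value, so that there is no \emph{relaxation gap}. For a fixed initial datum, as in \cite{MPP}, this follows from weak-star continuity. Worst-case criteria are only semicontinuous, and the question is harder. For a spectral observability criterion, Privat, Tr\'elat and Zuazua proved that there is no gap on an interval \cite{PTZ1}, and in higher dimensions under quantum ergodicity assumptions \cite{PTZ2}. Gaps are known for a different relaxation, that of a rank constraint in finite dimensions \cite{TZ}. We know of no earlier example of a gap between sets and densities in the damping or observation of waves.

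We prove two results that limit any strengthening of the bang-bang principle. For an open set $B\subset\Om$, let
\[
\mcS_B=\{V\in\mcS\colon V=H\text{ a.e. in }B\}.
\]
Like $\mcS$, this class is convex and weak-star compact, and its bang-bang elements are weak-star dense in it. Assume that $\Om$ has two facing flat walls as in \eqref{channel}, that $\beta\le\sqrt{\lambda_1}$ and $C_0\ge2$, and that the volume fraction is small in terms of $\Om$, $\alpha$ and a given $\e\in(0,1)$. Theorem \ref{Tgap} gives a set $B$ of arbitrarily small measure such that
\[
\sup_{W\in\mcS_B\text{ bang-bang}}\omega(W)\le\frac H2,
\qquad
\sup_{V\in\mcS_B}\omega(V)\ge\frac H2+(1-\e)\frac{\beta-H}2.
\]
The constant dampings $H$ and $\beta$ have the rates $H/2$ and $\beta/2$. Thus a bang-bang design gains nothing from the budget, while an intermediate one gains almost as much as uniform damping. For the finite-time problem, the ratio of the two optimal values grows exponentially in $T$.

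The second result needs neither flat walls nor a forbidden set, and holds for all $0\le H<\beta<K$. Theorem \ref{Tlow} shows that, for $V$ in a dense $G_\delta$ subset of $\mcS$ with the $L^1$ metric,
\[
\|S_W(T)-S_V(T)\|\ge cTe^{-KT/2}\|W-V\|_{L^1(\Om)}\quad\text{for all }W\in\mcS,\ 0<T\le T_0,
\]
where $c,T_0>0$ depend only on $\Om$ and $\alpha$. At such a $V$, the convergence in \cite[Corollary 3.5]{GYSZ} can hold in operator norm only if the dampings converge strongly. In particular, $S_V$ is not a norm limit of bang-bang semigroups. We do not decide whether the optimal \emph{values} can have a gap when $B$ is empty.

The proofs use three classical ideas. High-frequency waves measure line integrals of the damping \cite{Ralston,Lebeau}; for rough dampings see \cite{BG,JS}. Thin strips can overlap heavily in one region and be disjoint in another, as in Fefferman's use of Besicovitch sets \cite{Fefferman}. Our version adapts the binary construction in \cite{Keich}, and is related to Falconer's sets with prescribed projections \cite{Falconer}. Finally, Besicovitch sets can be produced by Baire category \cite{Korner}. The main new step is to superpose countably many compressions, so that their union lets rays bypass every small damping set and yet carries little of the time-averaged kinetic energy of any wave.

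Section \ref{S2} relates the semigroup to line integrals and constructs the compressed families of lines. Section \ref{S3} proves the relaxation gap, and Section \ref{S4} proves the generic lower bound.

\section{Preliminaries}\label{S2}

\subsection{Energy space and flat coordinates}

Let $H_0^1(\Om;w)$ be the completion of $C_c^\infty(\Om)$ for the norm $(\int_\Om A\nabla\varphi\cdot\nabla\overline\varphi\df x)^{1/2}$, and let $\mcH=H_0^1(\Om;w)\times L^2(\Om)$. For every bounded $V\ge0$, the state $\Phi=(\varphi,\partial_t\varphi)$ evolves by a contraction semigroup $S_V(t)$ on $\mcH$; see \cite[Section 2]{GYSZ}, where the argument uses only that $V$ is bounded and nonnegative. We allow complex solutions, which does not change operator norms, and we take Borel representatives of all dampings.

Set
\[
y_j=x_j\quad(j<N),\qquad y_N=\frac{x_N^{1-\alpha/2}}{1-\alpha/2},\qquad g=x_N^{\alpha/2},
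\]
and let $\tOm$ be the image of $\Om$. Then $\mathrm dx=g\df y$ and $A\nabla_x\varphi\cdot\nabla_x\overline\varphi=|\nabla_y\varphi|^2$. The function $u=g^{1/2}\varphi$ solves
\begin{equation}\label{flat}
\partial_{tt}u-\Delta u+qu+V\partial_tu=0\quad\text{in }\tOm,\qquad q=g^{-1/2}\Delta g^{1/2}.
\end{equation}
Both $g$ and $q$ are smooth functions of $y_N>0$, and $g$ is bounded on $\tOm$. We identify sets and functions in the two coordinate systems. For $E\subset\Om$, the symbol $|E|$ always means $\int_E\mathrm dx$.

Write $y=(s,z)\in\R\times\R^{N-1}$. We say that $\Om$ \emph{has a channel} if, after a translation in $s$,
\begin{equation}\label{channel}
(0,\ell)\times Q\subset\tOm,\qquad \{0,\ell\}\times Q\subset\partial\tOm
\end{equation}
for some $\ell>0$ and some open cube $Q\subset\R^{N-1}$ whose closure lies in $\{y_N>0\}$. A box with rounded edges standing on $\{x_N=0\}$ is an example. Let $\pi(s)=\operatorname{dist}(s,2\ell\Z)$. A function $W$ on the channel unfolds to $W^\sharp(s,z)=W(\pi(s),z)$ on $\R\times Q$.

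\subsection{Semigroup and line integrals}

The next lemma is the usual geometric optics bound. We include a proof because the dampings are only measurable.

\begin{lemma}\label{Lray}
Let $V,W\ge0$ be bounded, let $T>0$, and let $\theta$ be a unit vector. On almost every line parallel to $\theta$, every closed segment $\gamma$ of length $T$ has the following properties.

\emph{(i)} If $\gamma\subset\tOm$, then
$\big|e^{-\frac12\int_\gamma W}-e^{-\frac12\int_\gamma V}\big|\le\|S_W(T)-S_V(T)\|$.

\emph{(ii)} If \eqref{channel} holds and $\gamma\subset\R\times Q$, then
$e^{-\frac12\int_\gamma W^\sharp}\le\|S_W(T)\|$.
\end{lemma}

\begin{proof}
For $b\in C_c^\infty(\tOm)$ put $\Psi_\nu b=g^{-1/2}e^{i\nu y\cdot\theta}(\nu^{-1}b,-ib)$. Then $\|\Psi_\nu b\|_\mcH\to\sqrt2\|b\|_{L^2(\mathrm dy)}$ as $\nu\to\infty$. Suppose that $Y=\supp b+[0,T]\theta$ lies in $\tOm$. For a smooth $V'\ge0$ define
\[
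b_{V'}(t,y)=b(y-t\theta)\exp\Big(-\frac12\int_0^tV'(y-t'\theta)\df t'\Big),\qquad
u_\nu=\nu^{-1}b_{V'}e^{i\nu(y\cdot\theta-t)}.
\]
Since $(2\partial_t+2\theta\cdot\nabla+V')b_{V'}=0$, the function $u_\nu$ solves \eqref{flat} up to the error $(V-V')\partial_tu_\nu+O(\nu^{-1})$, which is supported in $Y$. Duhamel's formula and contractivity give
\[
\limsup_{\nu\to\infty}\big\|S_V(T)\Psi_\nu b-e^{-i\nu T}\Psi_\nu b_{V'}(T)\big\|_\mcH\le T\|b\|_\infty\|V-V'\|_{L^2(Y)}.
\]
Apply the same estimate to $W$ and a smooth $W'\ge0$, and subtract. Let $\nu\to\infty$, and then let $V'\to V$ and $W'\to W$ in $L^2(Y)$. With $\gamma(y)=y+[0,T]\theta$, we obtain
\[
\Big\|b(y)\Big(e^{-\frac12\int_{\gamma(y)}W}-e^{-\frac12\int_{\gamma(y)}V}\Big)\Big\|_{L^2}\le\|S_W(T)-S_V(T)\|\,\|b\|_{L^2}.
\]
Hence (i) holds for $\gamma(y)$ for almost every $y$. The integrals vary continuously as the segment slides along its line, so Fubini's theorem gives (i) as stated.

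For (ii), construct $u_\nu$ in $\R\times Q$ from a smooth approximation of $W^\sharp$. Take $b$ such that $\supp b$ and $\supp b+T\theta$ each lie in a single cell $(j\ell,(j+1)\ell)\times Q$. On the channel, replace $u_\nu$ by the finite sum $\sum_\varrho(\det\varrho)\,u_\nu\circ\varrho$, where $\varrho$ runs over the group generated by the reflections in $s=0$ and $s=\ell$. Extend this sum by zero to $\tOm$. It is smooth in $\tOm$ and satisfies the Dirichlet condition. The coefficients $q$ and $W^\sharp$ are invariant under the group, so the error bound changes by a factor depending only on $T/\ell$. At the times $0$ and $T$ only one term is nonzero, so the energy norms are unchanged. The preceding argument now gives (ii).
\end{proof}

\subsection{Compressed families of lines}

An \emph{elementary set} is a nonempty finite union of nondegenerate compact intervals. An elementary set or a closed cube is \emph{rational} if its endpoints or vertices are. Put $\T=\R/\Z$ and $P_m=[0,2^{-m}]+\Z$.

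\begin{lemma}\label{Lcomp}
Let $I,J\subset\R$ be disjoint elementary sets. For every $m\ge1$ there are affine functions $X_a\colon\R\to\R$, $a\in\{0,1\}^m$, with coefficients bounded independently of $m$ and $a$, such that
\[
\rho_m(s,\vartheta)=\sum_a\one_{P_m}\big(\vartheta-X_a(s)\big)
\]
has the following properties.

\emph{(i)} The functions $\rho_m$ are bounded on $I\times\T$, uniformly in $m$.

\emph{(ii)} The compact sets $\Sigma_m=\{(s,\vartheta)\in J\times\T\colon\rho_m(s,\vartheta)>0\}$ have measure tending to zero.
\end{lemma}

\begin{proof}
Let $d=\operatorname{dist}(I,J)$. For $0\le p\le1$, let $\tau(p)$ be the least $s\in J$ with $|J\cap(-\infty,s]|=p|J|$. Define
\[
s_k=\tau(k/m),\qquad c_k(s)=e^{-s_k/d}(s-s_k),\qquad X_a(s)=\sum_{k=1}^ma_k2^{-k}c_k(s).
\]
The coefficients are bounded because $J$ is bounded.

Let $s\in I$. Since $|s-s_k|\ge d$ and $s_{k+1}\ge s_k$,
\[
|s-s_{k+1}|\le|s-s_k|\Big(1+\frac{s_{k+1}-s_k}d\Big)\le|s-s_k|e^{(s_{k+1}-s_k)/d}.
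\]
Thus $|c_k(s)|$ is nonincreasing in $k$, and it is at least $c_*=de^{-(\max J)/d}$. If $a$ and $a'$ first differ at the index $j$, then
\[
|X_a(s)-X_{a'}(s)|\ge|c_j(s)|\Big(2^{-j}-\sum_{k=j+1}^m2^{-k}\Big)\ge c_*2^{-m}.
\]
An interval of length $2^{-m}$ therefore contains at most $1+1/c_*$ of the points $X_a(s)$. These points lie in a fixed bounded interval, which proves (i).

Now let $s$ be an interior point of $J$. Then $s=\tau(p)$ for a point $p\in(0,1)$ at which $\tau$ is continuous. Put $j=\lfloor mp\rfloor$, and group the indices $a$ according to their first $j$ digits. The slice of $\Sigma_m$ over $s$ has measure at most
\[
2^j\Big(2^{-m}+\sum_{k=j+1}^m2^{-k}|c_k(s)|\Big)\le2^{j-m}+C\sum_{i=1}^{m-j}2^{-i}|s-s_{j+i}|.
\]
For fixed $i$ we have $s_{j+i}\to s$ as $m\to\infty$, so this bound tends to zero. Dominated convergence in $s$ proves (ii).
\end{proof}

We next place these strips in $\R^N$. Let $D\subset\R^{N-1}$ be a closed cube with sides parallel to the axes, let $\mathbf e=(1,0,\dots,0)\in\R^{N-1}$, and let $\kappa\ge1$ and $\sigma\ge0$. Consider the lines
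\begin{equation}\label{lines}
\gamma_{a,z}(s)=\Big(s,\ z+\big(\sigma s+\kappa^{-1}X_a(s)\big)\mathbf e\Big),\qquad a\in\{0,1\}^m,\quad z\in D,\quad\kappa z_1\in P_m.
\end{equation}
Give this family the measure $\mu$ which is counting measure in $a$ times Lebesgue measure in $z$. It has finitely many directions, so Lemma \ref{Lray} applies to $\mu$-almost every line. A translation in $z$ shows that
\begin{equation}\label{density}
\iint f(\gamma(s))\df s\df\mu(\gamma)=\int fR\df y,\qquad\text{where }\ 0\le R(s,z)\le\rho_m\big(s,\kappa(z_1-\sigma s)\big).
\end{equation}

\begin{lemma}\label{Lfam}
Fix $I,J,D$, and consider a sequence of families \eqref{lines} with $\kappa\to\infty$, $\sigma\to0$ and arbitrary $m$. Then the slopes of the lines tend uniformly to zero, and $\gamma_{a,z}(s)-(s,z)\to0$ uniformly for bounded $s$. The total mass of $\mu$ tends to $|D|$, and
\begin{equation}\label{equi}
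\int_{I\times\R^{N-1}}fR\df y\to\int_{I\times D}f\df y\qquad\text{for every }f\in L^\infty(\R^N).
\end{equation}
\end{lemma}

\begin{proof}
The first assertions follow from the bound on the coefficients of $X_a$. The function $2^m\one_{P_m}(\kappa z_1)$ has period $1/\kappa$ and mean one. Its integral over $D$ against a continuous function therefore tends to the integral of that function. This gives the limit of the mass, and also \eqref{equi} for continuous $f$. Over $I$, the densities $R$ are uniformly bounded by Lemma \ref{Lcomp}(i), and they are supported in a fixed bounded set. Approximating $f$ in $L^1$ on that set gives the general case.
\end{proof}

\section{Shape design with a forbidden set}\label{S3}

We begin with two estimates for $U(t)=e^{it\sqrt{-\Delta}}$ on $L^2(\R^N)$. Let $\Gamma_j=\{\xi\colon|\xi_j|=\max_i|\xi_i|\}$. These cones partition $\R^N$ up to a null set. The first estimate is a standard local smoothing inequality; compare \cite{KPV}.

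\begin{lemma}\label{Lkato}
If $\widehat f$ vanishes outside $\Gamma_j$ and $0\le b\in L^1(\R)$, then
\[
\int_\R\int_{\R^N}b(y_j)|U(t)f|^2\df y\df t\le2\sqrt N\,\|b\|_{L^1}\|f\|_{L^2}^2.
\]
\end{lemma}

\begin{proof}
Split $f=f_++f_-$ according to the sign of $\xi_j$. On each half, use $|\xi|$ as a variable in place of $\xi_j$. For fixed $y_j$, Plancherel's theorem shows that the integral of $|U(t)f_\pm|^2$ over $t$ and the other coordinates equals $\int|\widehat f_\pm|^2|\xi|/|\xi_j|\df\xi\le\sqrt N\|f_\pm\|_{L^2}^2$. Combine the two halves and integrate against $b$.
\end{proof}

The second estimate says that a fine oscillation affects only a specific set of frequencies. For $v\in\R^N\setminus\{0\}$ and $\kappa\ge1$, let
\[
Z(\kappa,v)=\big\{\kappa^{1/2}\le|\xi|\le\kappa^2\big\}\cup\big\{|\xi\cdot v|\le\kappa^{-1/2}|\xi|\big\}.
\]

\begin{lemma}\label{Losc}
Let $F\in C_c(\R^N\times\T)$ satisfy $\int_\T F(y,\vartheta)\df\vartheta=0$ for all $y$. Then
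\[
\int_{-1}^1\int_{\R^N}F(y,\kappa v\cdot y+\vartheta_0)|U(t)f|^2\df y\df t\to0\qquad\text{as }\kappa\to\infty,
\]
uniformly in $\vartheta_0\in\T$ and in all $f$ with $\|f\|_{L^2}\le1$ and $\widehat f=0$ on $Z(\kappa,v)$.
\end{lemma}

\begin{proof}
The integral is bounded by $2\|F\|_\infty$. By uniform approximation we may assume that $F=b(y)e^{2\pi il\vartheta}$, with $l\in\Z\setminus\{0\}$ and $\widehat b\in C_c^\infty$. By Fourier inversion for $b$, it suffices to treat the weight $e^{iy\cdot\xi'}$, where $\xi'=2\pi l\kappa v+O(1)$. For this weight the integral equals
\[
\int\widehat f(\xi)\overline{\widehat f(\xi+\xi')}\int_{-1}^1e^{it(|\xi|-|\xi+\xi'|)}\df t\df\xi.
\]
Let $\xi\notin Z(\kappa,v)$, with $\kappa$ large. If $|\xi|<\kappa^{1/2}$, then $|\xi+\xi'|-|\xi|\ge c\kappa$. Otherwise $|\xi|>\kappa^2$, and
\[
|\xi+\xi'|-|\xi|=2\pi l\kappa\frac{v\cdot\xi}{|\xi|}+O(1)
\]
has modulus at least $c\kappa^{1/2}$. In both cases the time integral is $O(\kappa^{-1/2})$. The Cauchy--Schwarz inequality finishes the proof.
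\end{proof}

We can now construct the forbidden set.

\begin{proposition}\label{Pset}
Assume that $\Om$ has a channel. There is a constant $C=C(\Om,\alpha)$, and for every sufficiently small $r>0$ a number $L_0\in(0,1/2]$, with the following property. For every $\eta>0$ there is an open set $B\subset\Om$ with $|B|<\eta$ such that:

\emph{(i)} Every solution of \eqref{wave} with a constant damping $\beta\in[0,\sqrt{\lambda_1}]$ satisfies
\[
\int_0^1\int_B|\partial_t\varphi|^2\df x\df t\le Cr\|\Phi(0)\|_\mcH^2.
\]

\emph{(ii)} Let $E\subset\Om\setminus B$ be measurable with $|E|\le L_0|\Om|$. If $W\ge0$ is bounded and equals a constant $H$ outside $E$, then $\|S_W(T)\|\ge e^{-HT/2}$ for all $T>0$.
\end{proposition}

\begin{proof}
Fix an open cube $Q'$ with closure in $Q$, and an open cube $Q_r\subset Q'$ of side $r$. All cubes have sides parallel to the axes.

\emph{Step 1. Definition of $B$.}
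Consider all quadruples $(I,J,D,p)$ in which $I,J\subset(0,\ell)$ are disjoint rational elementary sets, $|J|<r$, $D\subset Q_r$ is a rational closed cube, and $p\ge1$ is an integer. List them as $(I_k,J_k,D_k,p_k)$, $k\ge1$, so that each occurs infinitely often. Put
\[
I_k^\sharp=\pi^{-1}(I_k)\cap[0,p_k\ell],\qquad J_k^\sharp=\pi^{-1}(J_k)\cap[0,p_k\ell].
\]
Choose open sets $J_k'$ with $J_k\subset J_k'\subset(0,\ell)$ and $|J_k'|<r$. Let $0<\delta\le r$, and set $\delta_k=2^{-k}\delta$ and $\sigma_k=2^{-k}$.

Apply Lemma \ref{Lcomp} to $(I_k^\sharp,J_k^\sharp)$, and choose $m=m_k$ so that the compact set $\Sigma^k=\Sigma_{m_k}$ has measure less than $\delta_k$. There are an open set $O_k\supset\Sigma^k$ and a continuous function $b_k$, compactly supported in $\big(\pi^{-1}(J_k')\cap(0,p_k\ell)\big)\times\T$, such that
\[
b_k\ge\one_{O_k},\qquad\iint b_k\df s\df\vartheta<\delta_k.
\]
For numbers $\kappa_k\ge1/r$, to be chosen in Step 2, define
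\[
B_k=\big\{(\pi(s),z)\colon z\in Q_r,\ \big(s,\kappa_k(z_1-\sigma_ks)\big)\in O_k\big\},\qquad B=\bigcup_kB_k.
\]
Each $B_k$ is open, because $\pi$ is a local isometry away from $\ell\Z$. Moreover,
\begin{equation}\label{Bk}
B_k\subset J_k'\times Q_r,\qquad\int_{B_k}\mathrm dy\le2|Q_r|\delta_k.
\end{equation}
We fix $\delta$ so small that this forces $|B|<\eta$.

\emph{Step 2. Choice of the scales.}
Let $\varsigma_j\colon(0,\ell)\to(j\ell,(j+1)\ell)$ be the inverse branches of $\pi$. Take $\chi\in C_c(\R^{N-1})$ with $\one_{Q_r}\le\chi\le1$. Then
\[
\one_{B_k}(s,z)\le\chi(z)\sum_{j=0}^{p_k-1}b_k\Big(\varsigma_j(s),\ \kappa_k\big(z_1-\sigma_k\varsigma_j(s)\big)\Big),
\]
where the terms are extended by zero for $s\notin(0,\ell)$. The second argument of $b_k$ has the form $\kappa_kv_k^\pm\cdot y+\text{const}$, with $v_k^\pm=(\pm\sigma_k,1,0,\dots,0)$. Put
\[
Z_k=Z(\kappa_k,v_k^+)\cup Z(\kappa_k,v_k^-).
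\]
Split $b_k$ into its mean over $\T$ and a remainder. The contribution of the mean is bounded by a function of $s$ with integral less than $\delta_k$, to which we apply Lemma \ref{Lkato}. To the remainder we apply Lemma \ref{Losc}, noting that $b_k$ does not depend on $\kappa_k$. For all large $\kappa_k$, this gives
\begin{equation}\label{good}
\int_{-1}^1\int_{B_k}|U(t)f|^2\df y\df t\le(2\sqrt N+1)\delta_k\|f\|_{L^2}^2\quad\text{if }\widehat f=0\text{ outside }\Gamma_1\setminus Z_k.
\end{equation}
Choose the $\kappa_k$ successively so that \eqref{good} holds and
\[
\kappa_k^{1/2}>\kappa_{k-1}^2,\qquad\sqrt N\,\kappa_k^{-1/2}\le\sigma_k/4.
\]
The annuli in the sets $Z_k$ are then disjoint. If a nonzero $\xi\in\Gamma_1$ belongs to one of the two cones in $Z_k$, then $|\xi_2/\xi_1|\in[\frac34\sigma_k,\frac54\sigma_k]$. These intervals are disjoint as well. Consequently,
\begin{equation}\label{overlap}
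\sum_k\one_{Z_k}\le2\quad\text{on }\Gamma_1\setminus\{0\}.
\end{equation}

\emph{Step 3. Proof of \emph{(i)}.}
We first show that
\begin{equation}\label{free}
\int_{-1}^1\int_B|U(t)f|^2\df y\df t\le C_Nr\|f\|_{L^2}^2\qquad\text{for all }f\in L^2(\R^N).
\end{equation}
It suffices to consider $\widehat f$ supported in one cone $\Gamma_j$. For $j\ge2$, the coordinate $y_j$ ranges over an interval of length $r$ on $B$, and Lemma \ref{Lkato} applies.

For $j=1$, let $\Pi_k$ be the Fourier projection onto $Z_k$. On $B_k$, estimate the wave $U(t)\Pi_kf$ by Lemma \ref{Lkato} and the inclusion in \eqref{Bk}, and estimate $U(t)(1-\Pi_k)f$ by \eqref{good}. The left side of \eqref{free} is then at most
\[
\sum_k\Big(4\sqrt N\,r\|\Pi_kf\|_{L^2}^2+(4\sqrt N+2)\delta_k\|f\|_{L^2}^2\Big).
\]
By \eqref{overlap} and $\sum_k\delta_k\le r$, this proves \eqref{free}.

Now let $\varphi$ be as in (i). The function $u=g^{1/2}\varphi$ has zero trace on the two ends of the channel, and $q$ does not depend on $s$. Its odd $2\ell$-periodic extension therefore solves \eqref{flat}, with $V=\beta$, in $\R\times Q$. Fix $\zeta\in C_c^\infty(\R\times Q)$ equal to one on $[0,\ell]\times Q'$. Then
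\[
(\partial_{tt}-\Delta)(\zeta u)=G:=-2\nabla\zeta\cdot\nabla u-(\Delta\zeta+q\zeta)u-\beta\zeta\partial_tu\quad\text{in }\R^N.
\]
Duhamel's formula gives
\[
\partial_t(\zeta u)(t)=\sum_\pm\Big(U(\pm t)f_\pm+\frac12\int_0^tU\big(\pm(t-t')\big)G(t')\df t'\Big).
\]
Here $\|f_\pm\|_{L^2}+\sup_{t'}\|G(t')\|_{L^2}\le C\|\Phi(0)\|_\mcH$, with $C$ independent of $r$, $\eta$ and $\beta$. Minkowski's inequality and \eqref{free} prove (i).

\emph{Step 4. Proof of \emph{(ii)}.}
Since $g$ is bounded below on the channel, there is $L_0\in(0,1/2]$, independent of $\eta$, such that $|E|\le L_0|\Om|$ implies
\[
\int_{Q_r}|E_z|\df z<r|Q_r|,\qquad\text{where }E_z=\{s\in(0,\ell)\colon(s,z)\in E\}.
\]
We may take $E$ to be Borel. Fix $z\in Q_r$ such that $|E_z|<r$ and $z$ is a Lebesgue point of $z'\mapsto|E_{z'}\cap I|$ for every rational elementary set $I$. Fix an integer $p$ with $p\ell\ge T$.

Let $\e'>0$. Choose a rational elementary set $J\subset(0,\ell)$ with $|J|<r$ and $|E_z\setminus J|<\e'$. Then choose a rational elementary set $I\subset(0,\ell)\setminus J$ with $|I\cup J|>\ell-\e'$. Since $|E_z\cap I|<\e'$, there is a rational cube $D\subset Q_r$ containing $z$ such that
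\[
\int_{I\times D}\one_E\df y<\e'|D|.
\]
Let $k\to\infty$ through the indices of the quadruple $(I,J,D,p)$. Let $\mu_k$ be the measure on the family \eqref{lines} built from $I_k^\sharp,J_k^\sharp,D,m_k,\kappa_k,\sigma_k$. The sets $I_k^\sharp$ and $J_k^\sharp$ are the same for all these $k$, so Lemma \ref{Lfam} applies. For large $k$, the lines stay in $\R\times Q_r$ for $0\le s\le p\ell$. We split
\[
\iint_0^{p\ell}\one_E^\sharp(\gamma(s))\df s\df\mu_k(\gamma)
\]
into three parts.

For $s\in J_k^\sharp$, the point $\gamma(s)$ folds to a point of $B_k$, by the definitions of $\Sigma^k$ and $B_k$. Since $E\cap B=\emptyset$, this part is zero. The part over $I_k^\sharp$ tends to $p\int_{I\times D}\one_E\df y<p\e'|D|$, by \eqref{equi}. The remaining values of $s$ form a set of measure less than $p\e'$, and the mass of $\mu_k$ tends to $|D|$.

Hence, for large $k$, a set of lines of positive $\mu_k$-measure satisfies $\int_0^{p\ell}\one_E^\sharp(\gamma(s))\df s<2p\e'$. We may also assume that $|\gamma'|\le2$. Choose one of these lines to which Lemma \ref{Lray}(ii) applies. On its segment of length $T$ starting at $\gamma(0)$, the integral of $W^\sharp$ is at most $HT+4p\e'\|W\|_\infty$. Therefore
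\[
\|S_W(T)\|\ge\exp\big(-HT/2-2p\e'\|W\|_\infty\big).
\]
Since $p$ does not depend on $\e'$, letting $\e'\to0$ proves (ii).
\end{proof}

This brings us to the first main result.

\begin{theorem}[Relaxation gap]\label{Tgap}
Let $N\ge2$ and $0\le\alpha<1$, assume that $\Om$ has a channel, and let $\e\in(0,1)$. There exist $L_0=L_0(\Om,\alpha,\e)>0$ and open sets $B\subset\Om$ of arbitrarily small measure such that the following holds whenever
\[
0\le H<\beta\le\sqrt{\lambda_1},\qquad\beta-H\le L_0(K-H),\qquad C_0\ge2.
\]

\emph{(i)} Every bang-bang $W\in\mcS_B$ satisfies $\|S_W(t)\|\ge e^{-Ht/2}$ for all $t\ge0$. In particular, $\omega(W)\le H/2$.

\emph{(ii)} The damping $V_B=H+\frac{(\beta-H)|\Om|}{|\Om\setminus B|}\one_{\Om\setminus B}$ belongs to $\mcS_B$, and
\[
\|S_{V_B}(t)\|\le2e^{-\omega_\e t}\quad\text{for all }t\ge0,\qquad\omega_\e=\frac H2+(1-\e)\frac{\beta-H}2.
\]
In particular, $\omega(V_B)\ge\omega_\e$.

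Consequently, for every $T>0$,
\begin{equation}\label{ratio}
\inf_{W\in\mcS_B\text{ bang-bang}}\|S_W(T)\|\ \ge\ \frac12e^{(1-\e)(\beta-H)T/2}\inf_{V\in\mcS_B}\|S_V(T)\|.
\end{equation}
\end{theorem}

\begin{proof}
Take $L_0$ and $B$ from Proposition \ref{Pset}, with $r\le1/2$ to be fixed below and any $\eta\le r|\Om|$. For a bang-bang $W\in\mcS_B$, the set $\{W=K\}$ avoids $B$ up to a null set, and its measure is at most $L_0|\Om|$. Thus (i) follows from Proposition \ref{Pset}(ii).

For (ii), note that $V_B-H\le2(\beta-H)\le K-H$, so $V_B\in\mcS_B$. Also
\[
|V_B-\beta|\le(\beta-H)(2r+\one_B).
\]
Duhamel's formula, contractivity of $S_{V_B}$ and Proposition \ref{Pset}(i) give
\begin{equation}\label{close}
\|S_{V_B}(t)-S_\beta(t)\|\le C\sqrt r\,(\beta-H)\qquad\text{for }0\le t\le1.
\end{equation}
Define
\[
\|(\varphi,\psi)\|_\beta^2=\|(\varphi,\psi)\|_\mcH^2+\beta\operatorname{Re}(\varphi,\psi)_{L^2(\Om)}.
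\]
Since $\beta\le\sqrt{\lambda_1}$, we have $\frac12\|\Phi\|_\mcH^2\le\|\Phi\|_\beta^2\le\frac32\|\Phi\|_\mcH^2$. Differentiating along solutions with constant damping $\beta$ gives $\frac{\mathrm d}{\mathrm dt}\|\Phi\|_\beta^2=-\beta\|\Phi\|_\beta^2$. Hence $\|S_\beta(t)\|_\beta=e^{-\beta t/2}$ in the associated operator norm. By \eqref{close}, there is $C_1=C_1(\Om,\alpha)$ such that
\[
\|S_{V_B}(t)\|_\beta\le\exp\big(-\beta t/2+C_1\sqrt r\,(\beta-H)\big)\qquad\text{for }0\le t\le1.
\]
The semigroup property now yields
\[
\|S_{V_B}(t)\|\le\sqrt3\exp\big(-\beta t/2+C_1\sqrt r\,(\beta-H)(t+1)\big)\qquad\text{for all }t\ge0.
\]
Fix $r$ so that $C_1\sqrt r\le\e/2$ and $\sqrt3\,e^{C_1\sqrt{r\lambda_1}}\le2$. This proves (ii), and \eqref{ratio} follows from (i) and (ii).
\end{proof}

\begin{remark}
In the setting of \cite{GYSZ}, both design problems have optimizers in $\mcS_B$. This follows from the semicontinuity statements \cite[Theorem 3.6 and Lemma 4.6]{GYSZ}, since $\mcS_B$ is weak-star compact. Under the hypotheses of Theorem \ref{Tgap}, bang-bang dampings do not even contain an optimizing sequence, either for the infinite horizon or for any $T>2\log2/((1-\e)(\beta-H))$.
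\end{remark}

\begin{remark}
The case $H=0$ gives a control region that cannot be made small. By Haraux's theorem \cite{Haraux}, $S_V$ is exponentially stable if and only if the undamped solutions satisfy $\int_0^T\!\int_\Om V|\partial_t\varphi|^2\df x\df t\ge c\|\Phi(0)\|_\mcH^2$ for some $T,c>0$. Hence waves are observable from $\Om\setminus B$. By Proposition \ref{Pset}(ii), they are not observable, in any time, from any subset of $\Om\setminus B$ of measure at most $L_0|\Om|$.
\end{remark}

\section{A lower bound at generic potentials}\label{S4}

In this section we assume no channel, and $0\le H<\beta<K$ are arbitrary. We give $\mcS$ the metric of $L^1(\Om)$, for which it is complete.

\begin{lemma}\label{Lseg}
There are $T_0>0$ and a finite set $\Theta$ of unit vectors such that every $y\in\tOm$ satisfies $y+[0,T_0]\theta\subset\tOm$ for some $\theta\in\Theta$.
\end{lemma}

\begin{proof}
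At a boundary point with $x_N=0$, the tangent plane to $\partial\Om$ is horizontal. Near that point, $\Om$ is given by $x_N>f(x_1,\dots,x_{N-1})$, with $f\ge0$ continuous. So $\tOm$ is locally given by $y_N>f^{1-\alpha/2}/(1-\alpha/2)$. Near every other boundary point, the change of coordinates is a diffeomorphism. Thus $\tOm$ is locally, in suitable orthonormal coordinates, the region above a continuous graph. Each point of its closure therefore has a neighbourhood in which one direction and one length work. Compactness completes the proof.
\end{proof}

For each $\theta\in\Theta$, fix orthonormal coordinates $y=(s,z)$ with the $s$-axis along $\theta$. A \emph{test box} consists of a direction $\theta\in\Theta$, disjoint rational elementary sets $I,J$, and a rational closed cube $D$ with $(I\cup J)\times D\subset\tOm$. There are countably many test boxes. For each of them, let $\mu_m$ and $R_m$ be given by \eqref{lines} and \eqref{density}, with $\kappa=m$ and $\sigma=0$. We extend all dampings by $H$ outside $\tOm$.

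Let $\mcG$ be the set of all $V\in\mcS$ that are not bang-bang and satisfy
\begin{equation}\label{generic}
\liminf_{m\to\infty}\int_{J\times\R^{N-1}}(V-H)R_m\df y=0\qquad\text{for every test box}.
\end{equation}

\begin{lemma}\label{Lbaire}
The set $\mcG$ is a dense $G_\delta$ subset of $\mcS$.
\end{lemma}

\begin{proof}
The bang-bang dampings form a closed set. Its complement is dense, since $(1-\tau)V+\tau\beta$ is not bang-bang for $0<\tau<1$.

Fix a test box and $n\ge1$. Let $\mathcal O$ be the set of $V\in\mcS$ for which the integral in \eqref{generic} is less than $1/n$ for some $m\ge n$. Each $R_m$ is bounded, and convergence in $L^1(\mathrm dx)$ and in $L^1(\mathrm dy)$ agree on $\mcS$. Hence $\mathcal O$ is open.

To prove that $\mathcal O$ is dense, let $A_m=\{(s,z)\in\tOm\colon s\in J,\ R_m(s,z)>0\}$. By \eqref{density} and periodicity, $|A_m|\le C|\Sigma_m|\to0$. Given $V\in\mcS$, set
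\[
V_m=\begin{cases}H,&\text{in }A_m,\\V+c_m(K-V),&\text{in }\Om\setminus A_m,\end{cases}
\qquad c_m=\frac{\int_{A_m}(V-H)\df x}{\int_{\Om\setminus A_m}(K-V)\df x}.
\]
Since $\beta<K$, we have $c_m\to0$. Thus $V_m\in\mcS$ for large $m$, and $V_m\to V$ in $L^1$. The $m$th integral in \eqref{generic} vanishes for $V_m$, so $V_m\in\mathcal O$ for large $m$. Baire's theorem gives the result.
\end{proof}

\begin{theorem}[Generic lower bound]\label{Tlow}
Let $N\ge2$, $0\le\alpha<1$ and $0\le H<\beta<K$. There are $c,T_0>0$, depending only on $\Om$ and $\alpha$, such that every $V$ in the dense $G_\delta$ set $\mcG\subset\mcS$ satisfies
\begin{equation}\label{lower}
\|S_W(T)-S_V(T)\|\ge cTe^{-KT/2}\|W-V\|_{L^1(\Om)}
\end{equation}
for all $W\in\mcS$ and all $0<T\le T_0$.
\end{theorem}

\begin{proof}
Take $T_0$ from Lemma \ref{Lseg}. Put
\[
h=W-V,\qquad\delta=2e^{KT/2}\|S_W(T)-S_V(T)\|.
\]
The integrals of $V$ and $W$ over a segment of length $T$ lie in $[0,KT]$. By the mean value theorem, each segment to which Lemma \ref{Lray}(i) applies satisfies
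\begin{equation}\label{signed}
\int_\gamma h\le\delta.
\end{equation}
We use \eqref{generic} to replace $h$ by its positive part $h_+$ in this inequality, for the directions in $\Theta$.

\emph{Step 1.}
Fix $\theta\in\Theta$. Suppose that $[s_*,s_*+T]\times D\subset\tOm$ for a rational cube $D$, and let $I\subset(s_*,s_*+T)$ be a rational elementary set. We claim that
\begin{equation}\label{box}
\int_{I\times D}h\df y\le\delta|D|.
\end{equation}
Let $J\subset(s_*,s_*+T)\setminus I$ be a rational elementary set, and consider the test box $(\theta,I,J,D)$. For large $m$, its lines stay in $\tOm$ for $s_*\le s\le s_*+T$. Their slopes tend uniformly to zero and $h$ is bounded. Hence \eqref{signed} gives
\[
\int_{s_*}^{s_*+T}h(\gamma(s))\df s\le\delta+o(1),
\]
uniformly for $\mu_m$-almost every line. Integrate against $\mu_m$. Over $I$ use \eqref{equi}. Over $J$ use $h\ge-(V-H)$, which holds because $W\ge H$. On the remaining set use $h\ge-K$. We obtain
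\[
\int_{I\times D}h\df y\le\delta|D|+\int_{J\times\R^{N-1}}(V-H)R_m\df y+K|D|\big(T-|I\cup J|\big)+o(1).
\]
Take the lower limit and use \eqref{generic}. Since $T-|I\cup J|$ can be made arbitrarily small by the choice of $J$, this proves \eqref{box}.

\emph{Step 2.}
Almost every $z$ is a Lebesgue point of $z'\mapsto\int_Ih(s,z')\df s$ for all rational elementary sets $I$. Fix such a $z$, and suppose that $[s_*,s_*+T]\times\{z\}\subset\tOm$. Shrinking $D$ to $z$ in \eqref{box} gives $\int_Ih(s,z)\df s\le\delta$ for every rational elementary $I\subset(s_*,s_*+T)$. These sets approximate $\{s\in(s_*,s_*+T)\colon h(s,z)>0\}$ in measure. Therefore
\begin{equation}\label{positive}
\int_{s_*}^{s_*+T}h_+(s,z)\df s\le\delta.
\end{equation}

\emph{Step 3.}
A \emph{chord} is a connected component of the intersection of $\tOm$ with a line. Let $\tOm_\theta$ be the union of the chords parallel to $\theta$ of length greater than $T$. By Lemma \ref{Lseg}, the open sets $\tOm_\theta$, $\theta\in\Theta$, cover $\tOm$.

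Any compact part of a chord of length $L>T$ is covered by at most $2L/T$ closed segments of length $T$ inside that chord. Thus \eqref{positive} and Fubini's theorem give
\[
\int_{\tOm_\theta}h_+\df y\le\frac{2\delta}T\int_{\tOm}\mathrm dy.
\]
Finally, $\int_\Om h\df x=0$ by the mass constraint. Hence
\[
\|h\|_{L^1(\Om)}=2\int_{\tOm}h_+g\df y\le\frac{4\delta}T\,\#\Theta\,\Big(\sup_{\tOm}g\Big)\int_{\tOm}\mathrm dy,
\]
which is \eqref{lower}.
\end{proof}

\begin{corollary}
Let $V\in\mcG$, and let $T>0$ be arbitrary. If $V_n\in\mcS$ and $\sup_{t\le T}\|S_{V_n}(t)-S_V(t)\|\to0$, then $V_n\to V$ in $L^1(\Om)$. Moreover,
\[
\inf_{W\in\mcS\text{ bang-bang}}\ \sup_{0\le t\le T}\|S_W(t)-S_V(t)\|>0.
\]
\end{corollary}

\begin{proof}
Apply \eqref{lower} at the time $\min\{T,T_0\}$. For a bang-bang $W$, we have $\|W-V\|_{L^1}\ge\int_\Om\min\{V-H,K-V\}\df x$. This integral is positive because $V$ is not bang-bang.
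\end{proof}

\begin{remark}
The power of $\|W-V\|_{L^1}$ in \eqref{lower} cannot be lowered. Indeed, for $W=V+\tau(W_0-V)$ with $W_0\in\mcS\setminus\{V\}$, Duhamel's formula bounds the left side by $\tau T(K-H)$. Note also that line integrals alone do not control the $L^1$ norm: the integrals of $\cos(n|y|^2)$ over segments are uniformly $O(n^{-1/2})$. Such cancellation is excluded by the roughness \eqref{generic} of $V$ together with the constraint $W\ge H$.
\end{remark}

\section{Conclusion}

In dimension $N\ge2$, the weak-star density of bang-bang dampings does not carry over to the operator norm, since a generic damping stays at a positive distance from all of them. On domains with a channel, for $\beta\le\sqrt{\lambda_1}$ and small volume fractions, an arbitrarily small forbidden set produces a gap in the optimal values, for the infinite horizon and for all large finite horizons. We leave open whether a gap can occur with no forbidden set, and whether Theorem \ref{Tgap} extends to curved walls or to large volume fractions. It would also be of interest to know whether \eqref{lower} holds at a single large time $T$.

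\end{document}
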